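# Blind Teams and Private Information Retrieval: Limits of Centralized Model Learning in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

If the state is visible during training, a tabular Dec-POMDP with deterministic observations can be solved by planning in a learned model. The guarantee of Zhang, Lu, Garg and Foerster uses about $|S|$ samples per state–action pair, while an MDP needs only logarithmically many. We ask whether the factor $|S|$ can be removed when the agents are *blind*: each agent's next observation is uniform, whatever the state and joint action.

Given a simulator, and for fixed numbers of agents and observations, the factor can be removed for one blind agent and for blind agents with independent observations. It cannot be removed for two blind agents with correlated binary observations. We construct such problems on which every learner needs $|S|^{2-o(1)}|\mathbf A|/\epsilon^2$ samples. They have horizon $H=|S|^{o(1)}$, discount at least $1-1/H$, at most $|S|$ actions per agent, and accuracy $\epsilon=O(1/\log|A|)$. If actions do not affect the state and the alphabets have constant size, two blind agents can do without the factor, but three may need it. Finally, we bound the per-pair cost of blind teams from both sides by the size of the largest database that a class of private information retrieval schemes can serve.

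## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), agents cooperate while each acts on its own observations. Training is often centralized, so the learner sees the state even though the deployed agents will not. Zhang et al. [18] use this access to learn a model and then optimize the joint policy inside it. They argue that the number of environment samples is then polynomial, as it is for a single agent.

Their Adapted R-MAX algorithm trusts a state–action pair after

$$m=O\!\left(\frac{|S|+\ln(|S||\mathbf A|/\delta)}{\epsilon^2(1-\gamma)^4}\right)\tag{1}$$

visits, and their episode bound grows as $|S|^2|\mathbf A|$. The factor $|S|$ in (1) pays for learning every transition distribution in total variation. This looks wasteful when agents see little, because a policy cannot react to distinctions that no agent perceives.

We test this intuition in its most favorable case. Every agent observes independent fair coins, no agent can signal to another, and only the correlation between different agents' coins depends on the state. The intuition is correct for one agent and fails for two.

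The reason is private information retrieval (PIR). In PIR, a user reads one entry of a database from several servers, none of which learns which entry was read. In our constructions the environment is the user, the agents are the servers, and the joint policy is the database. A team can therefore respond differently to a great many situations, although no member can tell them apart. The learner must find the right response to each one.

**Summary of contributions.** We work with finite horizons and deterministic observation functions. The upper bounds use a simulator and treat the numbers of agents and observations as constants. The lower bounds assume small $\epsilon$ and $\gamma\ge1-1/H$.

1. Two blind agents can require $|S|^{2-o(1)}|\mathbf A|/\epsilon^2$ samples at horizon $|S|^{o(1)}$, for any power of two $2\le|A|\le|S|$ (Theorem 5.1). The dependence on $|S|$ and $|\mathbf A|$ in [18] is thus optimal up to $|S|^{o(1)}$ even for blind teams.
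2. One blind agent, or a blind team with independent observations, needs only $|S|^{1+o(1)}|\mathbf A|/\epsilon^2$ samples in the same regime (Theorem 5.2).
3. When actions affect only rewards and the alphabets are sufficiently large constants, the per-pair factor $|S|^{1-o(1)}$ first becomes necessary at three agents (Theorems 5.2 and 5.3).
4. The per-pair cost of blind teams is governed by PIR with uniform queries, up to a polynomial change in the horizon and accuracy (Theorem 5.4). A hard instance with a much shorter horizon than ours would give an improved PIR scheme.

## 2 Related Work

**Model-based RL in MDPs.** The standard analysis of R-MAX [4] also spends about $|S|$ samples per pair. With a simulator, a number logarithmic in $|S|$ suffices [2, 12]. Theorem 5.2 obtains the same saving for some blind teams.

**Training with access to the state.** Besides [18], polynomial guarantees are known for one agent that sees the states in hindsight [14], and for privileged training under observability and information-sharing assumptions [6]. See also [16].

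The closest lower bound is that of Lee et al. [14], who show that $\Omega(|S||Z|/\epsilon^2)$ episodes are needed when there are $|Z|$ observations. We borrow their task of guessing a slightly biased hidden label. Their agent reads the relevant context from its observations, and their bound is linear in $|S|$ when $|Z|$ is constant. Section 5 comments on their upper bound.

**Private retrieval and locally decodable codes.** PIR was introduced by Chor et al. [7]. We use Grolmusz's matching vectors [11], Efremenko's three-query code [9], and the two-server scheme of Dvir and Gopi [8], in a form close to that of [15]. Using provers as the memory of a finite-state verifier goes back to Feige and Shamir [10].

Briët, Dvir and Gopi [5] showed that slow uniform convergence of smooth functions is equivalent to the existence of locally decodable codes. Theorem 5.4 is an interactive counterpart for policy learning. The matrix argument for Theorem 5.2(b) is in the spirit of the two-query code bounds in [3, 13]. We do not improve any PIR scheme. Our contribution is the connection to Dec-POMDPs and the sample complexity bounds that follow from it.

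## 3 Background

### 3.1 Dec-POMDPs

A Dec-POMDP has $N$ agents, a finite state set $S$, individual actions $A$, joint actions $\mathbf A=A^N$ and individual observations $Z$, with $|A|,|Z|\ge2$. It has a transition kernel $P$, a reward function $R:S\times\mathbf A\to[0,1]$ and a deterministic observation function $O=(O^1,\dots,O^N):S\to Z^N$.

An episode starts at a fixed state $s_0$. At time $t$, agent $j$ chooses its action as a function of $O^j(s_1),\dots,O^j(s_t)$. For horizon $H\ge2$ and discount $\gamma\in(0,1]$, a joint policy $\pi$ has value

$$J(\pi)=\mathbb E\sum_{t=0}^{H-1}\gamma^tR(s_t,\mathbf a_t).$$

A policy is $\epsilon$-optimal if its value is within $\epsilon$ of that of the best decentralized policy.

**Definition 3.1 (Blind Dec-POMDP).** Let $s'\sim P(\cdot\mid s,\mathbf a)$. A Dec-POMDP is

- *blind* if $O^j(s')$ is uniform on $Z$ for every $j$, $s$ and $\mathbf a$;
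- *jointly blind* if the law of the whole tuple $O(s')$ does not depend on $(s,\mathbf a)$;
- *passive* if $P(\cdot\mid s,\mathbf a)$ does not depend on $\mathbf a$.

A blind agent sees an i.i.d. uniform sequence under every joint policy. A blind Dec-POMDP is jointly blind if $N=1$, or if the observations are independent given $(s,\mathbf a)$.

### 3.2 Centralized Model Learning

The learner knows everything except $P$. A *sample* is a draw from $P(\cdot\mid s,\mathbf a)$ at a pair that the learner chooses adaptively. Such a simulator can also generate episodes with visible states, under any centralized exploration policy.

A learner *has threshold $m$* if it draws at most $m$ samples per pair. It *succeeds* on a family of Dec-POMDPs if, on every member, it returns an $\epsilon$-optimal policy with probability at least $9/10$.

The *plug-in learner* draws $m$ samples from each pair and returns an optimal decentralized policy of the empirical model. As in [18], we do not count computation.

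### 3.3 Private Information Retrieval

**Definition 3.2 (Uniform retrieval scheme).** A user with finite memory holds an index $x\in[k]$, and each of $N$ servers holds a database $\theta\in\{\pm1\}^k$. Each round has two steps.

1. The user draws its new memory together with one symbol of $Z$ per server. The law of this draw depends on its current memory and the latest replies. Under every such law, each single server's symbol must be uniform.
2. Each server replies with a symbol of $A$, determined by $\theta$ and the symbols it has received.

The user's final memory and the last replies determine a guess. For all $x$ and $\theta$, the guess must equal $\theta_x$ with probability at least $2/3$. For given $N$, $Z$ and $A$, let $K(r)$ be the largest $k$ achievable in $r$ rounds.

Such a scheme is a multi-round, bounded-error PIR scheme with perfect privacy against each server. Write

$$\Lambda(n)=\sqrt{\ln n\,\ln\ln n}.$$

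The best two-server PIR scheme that we know of communicates $e^{O(\Lambda(k))}$ bits [8]. It rests on the following result.

**Fact 3.1 (Grolmusz [11]; see [8, 9]).** Let $E_6=\{1,3,4\}$ and $E_{511}=\{1,147,365\}$. For $M\in\{6,511\}$ and all large $n$, there are $h\le e^{O(\Lambda(n))}$ and vectors $u_i,w_i\in\mathbb Z_M^h$, $i\in[n]$, such that $\langle u_i,w_i\rangle=0$ and $\langle u_i,w_{i'}\rangle\in E_M$ whenever $i\ne i'$.

## 4 Methods

We now describe the two-agent environment. Let $|A|=2^a\le|S|$, and identify $A$ with both $\{0,1\}^a$ and $[2^a]$. For some $n$ slightly smaller than $|S|$, the environment hides a table $\theta\in\{\pm1\}^X$ whose cells are

$$X=[n]\times A\times A\times[n].$$

One transition moves from index $i$ to a random index $i'$ under the joint action $(b^1,b^2)$. It also draws a hidden label $y\in\{\pm1\}$ with mean $\eta\,\theta_{(i,b^1,b^2,i')}$, where $\eta=100\epsilon$. The team is paid for guessing $y$.

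### 4.1 Reading a Table through Coin Flips

Take a family of size $|S|$ from Fact 3.1 with $M=6$. Put $\bar u_i=(1,-u_i)$ and $\bar w_i=(1,w_i)$. For a cell $x=(i,b^1,b^2,i')$, define

$$U_x=\bar u_i\otimes\bar u_{b^1}\otimes\bar u_{b^2}\otimes\bar u_{i'},\qquad W_x=\bar w_i\otimes\bar w_{b^1}\otimes\bar w_{b^2}\otimes\bar w_{i'}.$$

These vectors lie in $\mathbb Z_6^L$, where $L=(h+1)^4$. For $z\in\{0,1\}^L$, let

$$\Gamma_\theta(z)=\sum_{x':\,\theta_{x'}=1}(-1)^{\langle z,W_{x'}\rangle}\,W_{x'}\pmod 3.$$

Suppose that the agents receive strings $z^1$ and $z^2$ that differ by $U_x$ modulo 2. Then $\theta_x$ can be read from the inner product of $U_x$ with $\Gamma_\theta(z^1)-\Gamma_\theta(z^2)$ (Lemma A.1). This is the Dvir–Gopi scheme.

### 4.2 Reaching the Full Size of the Transition Table

Running that scheme directly would store $x$ in the state. The table would then have at most $|S|$ cells, and the lower bound would be at most linear. Two further devices raise it to nearly $|S|^2|\mathbf A|$.

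First, the environment stores $\bar u_i$ in the agents' histories before it forgets $i$. To *share* a bit $v$, it draws a fresh fair coin $r$, shows $r$ to agent 1 and shows $r\oplus v$ to agent 2. It recovers $v$ later by having both agents replay what they saw.

Second, a hidden spot check makes the agents choose the joint action according to their coins. Without it, they could fix one joint action and ignore the rest of the table.

In Algorithm 1, every transition shares one bit, which is 0 unless stated otherwise. To *read* a value from an agent, the environment collects the first bit of its action over a fixed number of steps and reduces the result by the appropriate modulus.

> **Algorithm 1: The environment $D_\theta$**
>
> 1. Draw $i\in[n]$ uniformly and store it in a register. Share the coordinates of $\bar u_i$, using three bits each.
> 2. Secretly choose one of $2a$ positions uniformly. Share $a$ fresh random bits, so that the agents see independent uniform strings $c^1,c^2\in A$. Record the bit of $(c^1,c^2)$ at the chosen position.
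> 3. Let $(b^1,b^2)$ be the next joint action. Mark the episode *failed* if it disagrees with the recorded bit. In the same transition, draw $i'\in[n]$ uniformly, draw $y$ with mean $\eta\,\theta_{(i,b^1,b^2,i')}$, and overwrite the register with $i'$.
> 4. For each $\ell\in[h+1]^4$, set $v=\mathrm{Fetch}(\ell)$ and share $v\bmod2$.
> 5. Set $\sigma=0$. For each $\ell\in[h+1]^4$, set $v=\mathrm{Fetch}(\ell)$, read $d^j\in\mathbb Z_3$ from each agent $j$, and add $v(d^1-d^2)$ to $\sigma$ modulo 3.
> 6. Set $g=1$ if $\sigma\ne0$, and $g=-1$ otherwise. Pay 1 if $g=y$ and the episode has not failed. All other rewards are 0.
>
> **Fetch$(\ell_1,\ell_2,\ell_3,\ell_4)$.** Read three bits from each agent and interpret their bitwise XOR as $v_1\in\mathbb Z_6$. Read $v_2\in\mathbb Z_6$ from agent 1 and $v_3\in\mathbb Z_6$ from agent 2. Return $v_1v_2v_3\,\bar u_{i',\ell_4}$.

## 5 Sample Complexity in Blind Dec-POMDPs

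All proofs are in the appendix.

**Theorem 5.1 (Two blind agents).** There are absolute constants $c,C>0$ with the following property. Let $|S|$ be sufficiently large, let $|A|\in[2,|S|]$ be a power of two, and let $0<\epsilon\le1/(200\log_2|A|)$. There is a family of blind two-agent Dec-POMDPs with $|S|$ states, binary observations and horizon $H\le e^{C\Lambda(|S|)}$ such that, for every $\gamma\in[1-1/H,1]$, every successful learner needs at least

$$\frac{c\,|S|^2|\mathbf A|}{H^4\epsilon^2}\tag{2}$$

samples. In particular, its threshold is at least $c|S|/(H^4\epsilon^2)$.

Moreover, suppose that an online algorithm, on every member of the family and with probability $19/20$, plays an $\epsilon$-optimal policy in all but $M$ episodes. Then $M$ is at least (2).

At $\gamma=1-1/H$ and constant $\delta$, the threshold (1) is $|S|^{1+o(1)}/\epsilon^2$, so it is optimal up to a factor $|S|^{o(1)}$. The episode bound of [18] becomes $|S|^{2+o(1)}|\mathbf A|/\epsilon^3$, which is within a factor $|S|^{o(1)}/\epsilon$ of (2).

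The next theorem shows that the construction needs correlated coins. For constant $|A|$, it also needs actions that affect the state. Put

$$\iota=H\ln|A|+\ln(|S|/\delta).$$

**Theorem 5.2 (Cases without the factor $|S|$).** Let $\epsilon,\delta\in(0,1/2]$. For a constant $C$ depending only on $N$ and $|Z|$, the plug-in learner is $\epsilon$-optimal with probability at least $1-\delta$ in each of the following cases.

- **(a)** The Dec-POMDP is jointly blind, and $m\ge CH^4\iota/\epsilon^2$.
- **(b)** The Dec-POMDP is blind and passive, $N=2$, and $m\ge C|A|^2H^4\iota/\epsilon^2$.

Part (b) does not extend to a third agent.

**Theorem 5.3 (Passive teams).** There are absolute constants $c,C>0$ with the following property. Let $|S|$ be sufficiently large and $0<\epsilon\le1/200$. There are families of blind passive Dec-POMDPs with $|Z|=511$, $|A|=512$ and $H\le e^{C\Lambda(|S|)}$ such that, for every $\gamma\in[1-1/H,1]$:

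- **(a)** with three agents, every successful learner has threshold at least $c|S|/(H\epsilon^2)$;
- **(b)** with nine agents, every successful learner needs at least $c|S|^2/(H^2\epsilon^2)$ samples.

The table summarizes the worst-case thresholds at fixed accuracy, with sufficiently large constant alphabets and horizon $|S|^{o(1)}$.

| Blind team | Passive dynamics | General dynamics |
|---|---|---|
| One agent, or independent observations | $\lvert S\rvert^{o(1)}$ suffices | $\lvert S\rvert^{o(1)}$ suffices |
| Two agents | $\lvert S\rvert^{o(1)}$ suffices | $\lvert S\rvert^{1-o(1)}$ can be needed |
| Three agents | $\lvert S\rvert^{1-o(1)}$ can be needed | $\lvert S\rvert^{1-o(1)}$ can be needed |

Our last theorem shows that every hard blind instance contains a retrieval scheme, and that every uniform retrieval scheme gives a hard instance.

**Theorem 5.4 (Thresholds and retrieval).** Fix $N$, $Z$ and $A$. Let $H\ge3$, $0<\epsilon\le1/200$ and $0<\delta\le1/2$.

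- **(a)** There is a family of blind Dec-POMDPs of horizon $H$, on some finite state set, on which every successful learner has threshold at least $10^{-6}K(H-2)/(|\mathbf A|\epsilon^2)$, for every $\gamma\in[1-1/H,1]$.
- **(b)** There is a constant $C$, depending only on $N$ and $|Z|$, such that on every blind Dec-POMDP the plug-in learner is $\epsilon$-optimal with probability at least $1-\delta$ once
$$m\ge\frac{CH^4}{\epsilon^2}\left(k\ln^2\frac{kH}{\epsilon}+\iota\right),\qquad k=K\big(\lceil CH^5/\epsilon^2\rceil\big).$$

Suppose that two blind agents, with fixed alphabets and fixed $\epsilon$, could require threshold $|S|^{\Omega(1)}$ at horizon $e^{o(\Lambda(|S|))}$. Part (b) would then give multi-round, bounded-error two-server PIR for $k$ bits with communication $e^{o(\Lambda(k))}$, which is less than in [8].

**Remark.** Lee et al. [14] state an upper bound for one agent with leading term $\tilde O((|S||Z|H^5+|S||A|H^4)/\epsilon^2)$. The proof of Theorem 5.1 also applies to a single controller that sees both coins. With binary individual actions, that controller has four actions and four observations. Taking $\epsilon$ polynomially small in $|S|$ shows that the stated term cannot hold in general, if the omitted lower-order terms are polynomial in the problem size. We have not traced the discrepancy to a step of their proof, and we do not use their bound.

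## 6 Conclusion and Future Work

The information available to each agent does not control the cost of centralized model learning. Two agents who each see only fair coins can need nearly as many samples as learning the whole transition table, while one such agent needs only a nearly linear number. The difference is explained by private information retrieval.

These are worst-case results, and the hard environments are engineered. Their horizon is subpolynomial in $|S|$ but not polylogarithmic. Our upper bounds use a simulator, and we have not optimized their dependence on $H$, $N$ or $|Z|$. For passive teams of three to eight agents, we determine the exponent of $|S|$ in the threshold but not in the total number of samples. It would also be useful to know whether every PIR scheme can be put in the form of Definition 3.2, over constant alphabets and at polynomial cost.

## A Theoretical Results

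### A.1 Setting and Notation

Randomized policies are mixtures of deterministic ones, so the upper bounds need only consider deterministic policies. The lower bounds apply to both kinds.

For a distribution $\mu$ on $S$, write $\mu f=\mathbb E_{s\sim\mu}f(s)$. For $0\le t<H$, let $F_t^\pi(s)\in[0,1]$ be the expected reward at step $t$ when $\pi$ runs in the true Dec-POMDP from state $s$ with empty histories. For $\mathbf z\in Z^N$, let $1_{\mathbf z}(s)$ be the indicator of $O(s)=\mathbf z$. Put

$$\beta=\frac{\epsilon}{2H^2|Z|^N},\qquad \operatorname{cor}(\theta,f)=\frac1{|X|}\sum_{x\in X}\theta_xf(x).$$

### A.2 Basic Lemmas and Definitions

A class of functions *$\alpha$-shatters* points $s_1,\dots,s_k$ if there are reals $\tau_1,\dots,\tau_k$ with the following property: for every $\theta\in\{\pm1\}^k$, some $f$ in the class satisfies $\theta_x(f(s_x)-\tau_x)\ge\alpha$ for all $x\in[k]$.

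**Fact A.1 ([1]).** Suppose that a class of $[0,1]$-valued functions $(\beta/24)$-shatters no set of more than $k\ge1$ points. Then, with probability at least $1-\delta$, the empirical means of $O(\beta^{-2}(k\ln^2(k/\beta)+\ln(1/\delta)))$ i.i.d. samples are within $\beta$ of the true means, uniformly over the class.

**Fact A.2 (Matrix Hoeffding [17]).** The average of $m$ independent, mean-zero $d\times d$ matrices of operator norm at most 2 has norm greater than $\xi$ with probability at most $2d\,e^{-m\xi^2/32}$.

**Fact A.3 (Efremenko [9]).** There are an element $\omega\in\mathbb F_{512}$ of order 511 and a polynomial $\Phi(\xi)=\sum_{j=1}^3\lambda_j\xi^{e_j}$ over $\mathbb F_{512}$ such that $\Phi(1)=1$ and $\Phi(\omega^v)=0$ for all $v\in E_{511}$.

**Lemma A.1 (Lookup, after [8, 15]).** If $z^2\equiv z^1+U_x\pmod2$, then $\langle U_x,\Gamma_\theta(z^1)-\Gamma_\theta(z^2)\rangle$ is nonzero modulo 3 exactly when $\theta_x=1$.

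*Proof.* The inner product $\langle\bar u_i,\bar w_{i'}\rangle=1-\langle u_i,w_{i'}\rangle$ equals 1 if $i=i'$, and lies in $\{0,3,4\}$ otherwise. The number $\kappa_{x'}=\langle U_x,W_{x'}\rangle$ is a product of four such terms. It therefore equals 1 if $x'=x$, and is divisible by 2 or by 3 otherwise. The quantity in the lemma is

$$\sum_{x':\,\theta_{x'}=1}(-1)^{\langle z^1,W_{x'}\rangle}\big(1-(-1)^{\kappa_{x'}}\big)\kappa_{x'}\pmod3.$$

Every term with $x'\ne x$ vanishes. The term $x'=x$ equals $\pm2$, and it is present exactly when $\theta_x=1$. ∎

**Lemma A.2 (Guessing).** Let $0<\epsilon\le1/200$, $\eta=100\epsilon$ and $\gamma\in[1-1/H,1]$. Let $\{D_\theta:\theta\in\{\pm1\}^X\}$ be Dec-POMDPs that satisfy the following conditions.

1. They differ only in the transitions at certain *informative* pairs. A sample at such a pair consists of a cell $x\in X$ and other data, whose joint law does not depend on $\theta$, together with a label in $\{\pm1\}$ of conditional mean $\eta\theta_x$.
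2. For each policy $\pi$ there is $f_\pi:X\to[-1,1]$ such that $J_\theta(\pi)\le\frac12\gamma^{H-1}(1+\eta\operatorname{cor}(\theta,f_\pi))$ for all $\theta$.
3. For all $\theta$, $\max_\pi J_\theta(\pi)\ge\frac12\gamma^{H-1}(1+\eta/3)$.

If a successful learner draws at most $T$ informative samples, then $T\ge10^{-6}|X|/\epsilon^2$.

*Proof.* We use Assouad's method. Since $\gamma^{H-1}\ge1/e$, conditions 2 and 3 show that every $\epsilon$-optimal policy has $\operatorname{cor}(\theta,f_\pi)\ge1/3-2e/100>0.278$. The learner's output $\hat\pi$ therefore satisfies

$$\mathbb E_\theta\operatorname{cor}(\theta,f_{\hat\pi})\ge0.9\cdot0.278-0.1>\tfrac17\quad\text{for every }\theta.\tag{3}$$

Let $\mathbb P_\theta$ be the law of the learner's data and output. Let $\theta^x$ be $\theta$ with cell $x$ flipped, and let $T_x$ count the informative samples whose cell is $x$. By the chain rule and $\eta\le1/2$,

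$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^x})=\mathbb E_\theta[T_x]\;\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2\,\mathbb E_\theta[T_x].$$

Average over uniform $\theta$ and pair $\theta$ with $\theta^x$. Pinsker's inequality gives

$$\operatorname{avg}_\theta\mathbb E_\theta[\theta_xf_{\hat\pi}(x)]\le\operatorname{avg}_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^x})\le\operatorname{avg}_\theta\eta\sqrt{2\,\mathbb E_\theta T_x}.$$

Now average over $x$, using Jensen's inequality and $\sum_xT_x\le T$. The average over $\theta$ of the left side of (3) is at most $\eta\sqrt{2T/|X|}$. Hence $T\ge|X|/(98\eta^2)\ge10^{-6}|X|/\epsilon^2$. ∎

**Lemma A.3 (Simulation).** Suppose that every $\mu=P(\cdot\mid s,\mathbf a)$ and its empirical version $\hat\mu$ satisfy

$$\big|(\hat\mu-\mu)(1_{\mathbf z}F_t^\pi)\big|\le\beta\quad\text{for all }\mathbf z,\ t<H\text{ and }\pi.\tag{4}$$

Then the plug-in learner returns an $\epsilon$-optimal policy.

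*Proof.* Fix a policy. For $0\le q\le H-1$, consider the process that uses the empirical kernel for its first $q$ transitions and the true kernel afterwards. Process $0$ is the true Dec-POMDP, and process $H-1$ is the empirical model.

Processes $q$ and $q+1$ agree up to $(s_q,\mathbf a_q)$, so condition on that history. Once the next joint observation $\mathbf z$ is also fixed, the agents continue with some decentralized policy $\pi_{\mathbf z}$. As a function of $s_{q+1}$, the expected reward at time $q+1+t$ is $\sum_{\mathbf z}1_{\mathbf z}F_t^{\pi_{\mathbf z}}$ in both processes. By (4), their values differ by at most $H|Z|^N\beta$.

Summing over $q$ shows that the model evaluates every policy within $\epsilon/2$. Its optimal policy is therefore $\epsilon$-optimal. ∎

### A.3 Sample Complexity Analysis

**Proof of Theorem 5.1.** We apply Lemma A.2 to Algorithm 1.

*Size.* The environment follows a fixed schedule of $H=O(a+L)\le e^{C\Lambda(|S|)}$ steps, where $H\ge a$ and $H$ does not depend on $n$. Its state contains:

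- the clock and the register;
- the spot-check position and the recorded bit;
- the label, the failure flag, $\sigma$ and a bounded number of scratch bits;
- the two bits currently observed.

The transition kernel is thus time-homogeneous, and the observations are a function of the state. There are at most $C_1nH^2$ states for an absolute constant $C_1$. Take $n=\lfloor|S|/(C_1H^2)\rfloor$, which is at least $|S|/(2C_1H^2)$ for large $|S|$.

Final states keep their contents and share 0. Unused states copy the transitions of a final state. Every transition shares a bit with a fresh coin, so the Dec-POMDP is blind. Only line 3 depends on $\theta$, and it satisfies condition 1.

*A good policy.* Agent $j$ plays $c^j$ in line 3. In Fetch, it replays its shares of $\bar u_{i,\ell_1}$ and announces $\bar u_{c^j,\ell_{j+1}}$. Fetch then returns coordinate $\ell$ of $U_x$, where $x=(i,c^1,c^2,i')$.

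The $L$ bits shared explicitly in line 4 give the agents strings with $z^2\equiv z^1+U_x\pmod2$. In line 5, agent $j$ announces the coordinates of $\Gamma_\theta(z^j)$. By Lemma A.1, $g=\theta_x$. The episode never fails, so this policy has value $\frac12\gamma^{H-1}(1+\eta)$. This proves condition 3.

*Arbitrary policies.* Under any policy, $x=(i,c^1,c^2,i')$ is uniform on $X$. The label affects nothing except the reward. The law of all other variables therefore does not depend on $\theta$, and given those variables $y$ has mean $\eta\,\theta_{(i,b^1,b^2,i')}$.

Let $B$ be the event $(b^1,b^2)=(c^1,c^2)$. On $B$, the conditional expected reward is $(1+\eta\theta_xg)/2$.

The spot-check position is independent of the observations and actions up to line 3. Given that $B$ does not occur, the episode therefore fails with probability at least $1/(2a)$. Since $\eta\le1/(2a)$, the conditional expected reward is at most

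$$\Big(1-\frac1{2a}\Big)\frac{1+\eta}2\le\frac12.$$

Condition 2 follows with $f_\pi(x)=\mathbb E[g\,1_B\mid x]$. This argument also covers policies that see both agents' observations.

*Conclusion.* We have $|X|=n^2|\mathbf A|$, so Lemma A.2 gives (2). A learner with threshold $m$ draws at most $m|S||\mathbf A|$ samples, which gives the bound on $m$.

For an online algorithm, run $20M$ episodes and return the policy of a uniformly chosen one. This succeeds with probability at least $9/10$. Each episode contains exactly one informative sample, so the same bound holds after reducing $c$. ∎

**Proof of Theorem 5.2.** It suffices to establish (4) with probability $1-\delta$.

*(a)* Let $Q$ be the common law of the joint observation. A run from $s$ can be generated in two stages. First draw $\mathbf o_1,\dots,\mathbf o_t$ independently from $Q$, which fixes $\mathbf a_0,\dots,\mathbf a_t$. Then draw each successive state from $P$, conditioned on its prescribed observation.

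Let $G_{\mathbf o,\mathbf a}(s)\in[0,1]$ be the expected reward at step $t$ in the second stage. Each $F_t^\pi$ is a convex combination of the functions $G_{\mathbf o,\mathbf a}$, with weights that do not depend on $s$. For each $t$, there are at most $(|Z||A|)^{NH}$ such functions. Apply Hoeffding's inequality to each $1_{\mathbf z}G_{\mathbf o,\mathbf a}$. By a union bound, (4) fails with probability at most

$$2|S||\mathbf A|H|Z|^N(|Z||A|)^{NH}e^{-2m\beta^2},$$

which is at most $\delta$ for the stated $m$.

*(b)* By passivity, the law of $s_t$ and of the observation histories $Y^1,Y^2\in Z^t$ depends only on the starting state $s$. For $b,b'\in A$, define the $|Z|^t\times|Z|^t$ matrix

$$M_s^{bb'}(v,v')=|Z|^t\,\mathbb E_s\big[1\{Y^1=v,\ Y^2=v'\}\,R(s_t,b,b')\big].$$

Its entries are nonnegative. By blindness each history is uniform, so all row and column sums are at most 1. Hence its operator norm is at most 1.

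Let $\chi_b^j$ be the indicator vector of the histories on which agent $j$ plays $b$ at time $t$. Then

$$F_t^\pi(s)=|Z|^{-t}\sum_{b,b'}\langle\chi_b^1,M_s^{bb'}\chi_{b'}^2\rangle,\qquad\sum_b\|\chi_b^j\|_2\le\sqrt{|A||Z|^t}.$$

It follows that, simultaneously for all $\pi$,

$$\big|(\hat\mu-\mu)(1_{\mathbf z}F_t^\pi)\big|\le|A|\max_{b,b'}\big\|(\hat\mu-\mu)(1_{\mathbf z}M^{bb'})\big\|.$$

Apply Fact A.2 with $\xi=\beta/|A|$ and $d\le|Z|^H$. A union bound over state–action pairs and over $\mathbf z$, $t$, $b$, $b'$ gives (4) for the stated $m$. ∎

**Proof of Theorem 5.3.** Let $p=1$ for part (a) and $p=2$ for part (b). Take a family of size $|S|$ from Fact 3.1 with $M=511$, and use the notation of Fact A.3. Set $Z=\mathbb Z_{511}$, $A=\mathbb F_{512}$ and $X=[n]^p$. Index the $3^p$ agents by $\mathbf j\in\{1,2,3\}^p$.

After the initial state, the episode has $p$ blocks of $h$ steps, so $H=ph+1$. On entering block $\ell$, the environment overwrites its register with a uniform $i_\ell\in[n]$. On entering the last block, it also draws a label $y$ with mean $\eta\theta_x$, where $x=(i_1,\dots,i_p)$. This is a valid transition because $p\le2$, so $x$ is determined by the old and new registers.

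During block $\ell$, agent $\mathbf j$ sees the vector

$$o_\ell^{\mathbf j}=r_\ell+e_{j_\ell}u_{i_\ell}$$

one coordinate at a time. Each coordinate of $r_\ell$ is drawn freshly and uniformly, and is common to all agents. At the last step, the guess is $g=1$ if the agents' actions have nonzero sum, and $g=-1$ otherwise. The only reward is $1\{g=y\}$.

The state holds the clock, the register, the label and the current coordinate of $r_\ell$. Final states redraw that coordinate, and unused states copy the transitions of a final state. The system is blind and passive, and we can take $n=\Theta(|S|/H)$. Conditions 1 and 2 of Lemma A.2 hold with $f_\pi(x)=\mathbb E[g\mid x]$.

For condition 3, write $x'=(i_1',\dots,i_p')$ and let the last action of agent $\mathbf j$ be

$$\sum_{x':\,\theta_{x'}=1}\ \prod_{\ell=1}^p\lambda_{j_\ell}\,\omega^{\langle o_\ell^{\mathbf j},\,w_{i_\ell'}\rangle}.$$

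The sum of these actions over all agents is

$$\sum_{x':\,\theta_{x'}=1}\ \prod_{\ell=1}^p\omega^{\langle r_\ell,\,w_{i_\ell'}\rangle}\,\Phi\big(\omega^{\langle u_{i_\ell},\,w_{i_\ell'}\rangle}\big).$$

Every term with $x'\ne x$ vanishes, and the term $x'=x$ is nonzero if it is present. Hence $g=\theta_x$.

Lemma A.2 now requires $10^{-6}n^p/\epsilon^2$ informative samples. For $p=2$ this proves (b). For $p=1$, only the $512^3$ pairs at the initial state are informative, which proves (a). ∎

**Proof of Theorem 5.4.**

*(a)* Take an $(H-2)$-round scheme for $k=K(H-2)$ bits. From $s_0$, the environment draws a uniform $x\in[k]$, a label $y$ with mean $\eta\theta_x$, and independent uniform observations. It then runs the user with index $x$, treating queries as observations and actions as replies. Its state holds the clock, $y$, the user's memory and the current queries. At time $H-1$, it pays 1 if the user's guess $g$ equals $y$. Final states redraw the observations uniformly.

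This Dec-POMDP is blind by Definition 3.2. Conditions 1 and 2 of Lemma A.2 hold with $f_\pi(x)=\mathbb E[g\mid x]$. If the agents act as the servers, then $\theta_xf_\pi(x)\ge1/3$ for every $x$, which gives condition 3. Only the $|\mathbf A|$ pairs at $s_0$ are informative, so $m|\mathbf A|\ge10^{-6}k/\epsilon^2$.

*(b)* Fix $t$ and $\mathbf z$, and put $\alpha=\beta/24$. Suppose that the class $\{1_{\mathbf z}F_t^\pi\}_\pi$ $\alpha$-shatters states $s_1,\dots,s_{k'}$. Each of these states has observation $\mathbf z$, since all functions in the class vanish elsewhere. So there are reals $\tau_x$ and policies $\pi_\theta$ such that

$$\theta_x\big(F_t^{\pi_\theta}(s_x)-\tau_x\big)\ge\alpha\quad\text{for all }x\in[k']\text{ and }\theta\in\{\pm1\}^{k'}.$$

We turn these into a retrieval scheme. A user with index $x$ simulates the Dec-POMDP from $s_x$ through step $t$, while server $j$ plays $\pi_\theta^j$. One round of uniform dummy symbols obtains the first actions, so a run takes at most $H$ rounds. The user performs $\lceil\alpha^{-2}\rceil$ independent runs and compares the average step-$t$ reward with $\tau_x$. By Hoeffding's inequality, this recovers $\theta_x$ except with probability $e^{-2}<1/3$.

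By blindness, every symbol sent to a server is uniform given the user's memory and the latest replies. The scheme therefore satisfies Definition 3.2, and $k'\le K(H\lceil\alpha^{-2}\rceil)\le k$.

Apply Fact A.1 with a union bound over state–action pairs, $t$ and $\mathbf z$. This gives (4) for the stated $m$, and Lemma A.3 completes the proof. ∎
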